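\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{On Linear Control of Drawdown:\\ The Least Period That Permits Compounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drawdown modulation differs from a constant feedback gain in two ways: it has memory, and it is nonlinear. We determine what memory alone can achieve. We consider linear feedback from the account value, with arbitrary memory and coefficients of period $T$, that keeps percentage drawdown at most $d$ at all times on every supported return path. Trading is free of cost, the returns have a fixed compact support and a constant conditional mean $\mu\neq\mathbf0$, and both $\mathbf0$ and $\mu$ are interior to the convex hull of the support. Let $\log\rho$ be the Hilbert distance between these two points in the hull. We prove that such a controller can make wealth grow exponentially if and only if $d\rho^T>1$. In that case an explicit controller with $T+1$ states does so, in mean and almost surely. If $d\rho^T<1$, the supremum of the long-run expected cumulative return is exactly $d(\rho^T-1)/(1-d\rho^T)$. In particular, no linear time-invariant controller, of any order, compounds under a limit $d\le1/\rho$, whereas periodic linear controllers compound under every positive limit.
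\end{abstract}

\section{Introduction}

A hard limit on \emph{drawdown} requires wealth to stay above a fixed fraction of its running peak. \citet{hsieh2026} shows that the safe control actions are the multiples of the current cushion by a normalized safe direction. He compares the best such \emph{drawdown-modulated} policy with the linear law $u(k)=KV(k)$ and finds that modulation is superior. The gains $K$ that respect the limit over $N$ stages are of order $1/N$, so only $K=\mathbf0$ respects it forever.

That benchmark has no memory. A dynamic linear controller can remember much more: it can track a moving floor, set past gains aside, or combine long and short positions on several time scales. This suggests a question. \emph{Can linear feedback enforce a drawdown limit for all time and still compound, or is the nonlinear running maximum indispensable?} We answer it exactly for time-invariant and periodic controllers.

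\subsection{Feedback with Memory and Related Work}

Growth under a drawdown constraint is well understood for continuous price paths; see \citet{grossman1993}, \citet{cvitanic1995}, \citet{cherny2013} and \citet{kardaras2017}. Discrete time is treated by \citet{klass2005}, \citet{hernandez2023} and \citet{hsieh2017a}. The policies in these works use the running maximum. The comparisons with linear feedback in \citet{hsieh2017b} and \citet{hsieh2026} concern memoryless gains.

Linear trading rules with memory have been studied for other purposes. \citet{malekpour2018} prove positivity of the expected gain for proportional--integral controllers. Closer to our question, \citet{hsieh2020} give gain thresholds under which a particular rule with delay keeps the account positive for all time. We use the same multi-affine dependence on returns that they use. We know of no earlier performance bound under a drawdown limit that covers all dynamic linear controllers.

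Our answer has two antecedents outside finance. In robust stabilization, the gain margin attainable by time-invariant compensation is governed by a hyperbolic distance \citep{kt1985}, and periodic compensation can exceed it \citep{kpt1985}. In finite-memory testing, \citet{hellman1970} show that an automaton with $T+1$ states can separate two hypotheses by at most the $T$th power of the ratio of the extreme likelihood ratios. They approach this bound with a birth--death automaton, and our construction borrows that design. Our upper bound needs a different argument, because a linear controller may have gains of both signs and infinite memory.

\subsection{Contributions}

We work with cost-free trading, fixed compact support, constant conditional mean, and safety at all times. The market enters the results through one number $\rho>1$, defined in Section~\ref{sec:spread}.

First, we prove a ceiling on the expected wealth of every safe linear policy of period $T$ when $d\rho^T<1$, and we exclude exponential growth when $d\rho^T=1$ (Theorem~\ref{thm:ceiling}). No assumption is made on the order, stability, signs or initial state of the controller.

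Second, we construct a safe controller of period $T$ with $T+1$ states. It approaches the ceiling when $d\rho^T<1$ and compounds when $d\rho^T>1$ (Theorem~\ref{thm:achieve}).

Together, these results identify the least period that permits compounding as
\[
T^\star=\left\lfloor\frac{\log(1/d)}{\log\rho}\right\rfloor+1 .
\]
Thus periodic time variation can replace the running maximum, while memory alone cannot do so unless $d>1/\rho$.

\emph{Notation.} We write $z^+=\max\{z,0\}$, and $\mathbf1_{\{\cdot\}}$ denotes an indicator. The standard basis of $\mathbb R^{T+1}$ is $e_0,\dots,e_T$. The drawdown limit, called $d_{\max}$ in \citet{hsieh2026}, is denoted by $d\in(0,1)$.

\section{Preliminaries}

\subsection{Return Model and Account Dynamics}

Let $\mathcal X\subset\mathbb R^m$ be compact, with convex hull $\mathcal C$. The returns satisfy
\begin{equation}\label{eq:model}
X(k)\in\mathcal X,\qquad \E[X(k)\mid\mathcal F_k]=\mu\qquad\text{almost surely},\quad k=0,1,\dots,
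\end{equation}
where $\mathcal F_k=\sigma(X(0),\dots,X(k-1))$. Independence is not required. Throughout, we assume that $\mu\ne\mathbf0$ and that $\mathbf0$ and $\mu$ are interior points of $\mathcal C$. The account starts at $V(0)=V_0>0$ and obeys
\begin{equation}\label{eq:account}
V(k+1)=V(k)+u(k)^\top X(k).
\end{equation}
This is the model used for the linear benchmark in \citet{hsieh2026}, with zero costs. We put $V_{\max}(k):=\max_{j\le k}V(j)$.

\subsection{Periodic Linear Policies}

\begin{definition}[Periodic Linear Policy]
A policy is \emph{linear with period $T\ge1$} if
\begin{equation}\label{eq:linear}
u(k)=u_0(k)+\sum_{j=0}^kK(k,j)V(j),\qquad K(k+T,j+T)=K(k,j),
\end{equation}
where $K(k,j)\in\mathbb R^m$ and $u_0$ is an arbitrary deterministic sequence. The \emph{phase} of stage $k$ is $t(k):=1+(k\bmod T)$.
\end{definition}

The class includes every state-space controller
\begin{equation}\label{eq:ss}
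\zeta(k+1)=\mathbf A_k\zeta(k)+\mathbf B_kV(k),\qquad u(k)=\mathbf C_k\zeta(k)+\mathbf D_kV(k)
\end{equation}
with $T$-periodic matrices and any initial state, whose free response is $u_0$. The case $T=1$ contains all linear time-invariant (LTI) controllers.

\begin{definition}[All-Time Safety]
A policy is \emph{safe} if, along every return path in $\mathcal X$,
\begin{equation}\label{eq:safe}
V(k)\ge(1-d)V(j)\qquad\text{for all }0\le j\le k .
\end{equation}
We denote the set of safe linear policies with period $T$ by $\mathcal L_T(d)$.
\end{definition}

\begin{lemma}[Multi-Affine Dependence]\label{lem:affine}
A policy in $\mathcal L_T(d)$ satisfies \eqref{eq:safe} along every return path in $\mathcal C$. Moreover, $\E[V(k)]$ equals the value of $V(k)$ along the constant path $\mu,\mu,\dots$.
\end{lemma}

\begin{proof}
Fix all returns except the one at stage $i$, denoted by $x(i)$. Then $V(0),\dots,V(i)$ and $u(i)$ do not depend on $x(i)$. By \eqref{eq:account}, \eqref{eq:linear} and induction, all later account values are affine in $x(i)$. Hence \eqref{eq:safe} extends from $\mathcal X$ to $\mathcal C$, one stage at a time. Conditioning successively on $\mathcal F_{k-1},\dots,\mathcal F_0$ replaces each return in $V(k)$ by $\mu$.
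\end{proof}

\subsection{The Return Spread}\label{sec:spread}

The line through $\mathbf0$ and $\mu$ meets $\mathcal C$ in a chord:
\[
I:=\{\theta\in\mathbb R:\theta\mu\in\mathcal C\}=[-a,b],\qquad a>0,\quad b>1 .
\]
Define the \emph{return spread} $\rho$ by
\begin{equation}\label{eq:rho}
L_+:=1+\frac1a,\qquad L_-:=1-\frac1b,\qquad \rho:=\frac{L_+}{L_-}>1 .
\end{equation}
It is the cross ratio of the points $-a,0,1,b$. Thus $\log\rho$ is Hilbert's projective distance between $\mathbf0$ and $\mu$ in $\mathcal C$ \citep{bushell1973}.

Choose supporting hyperplanes of $\mathcal C$ at $-a\mu$ and at $b\mu$. Since $\mathbf0$ is interior, they are the zero sets of affine functions
\begin{equation}\label{eq:phi}
\varphi_\pm(x)=1+\gamma_\pm^\top x,\qquad \varphi_\pm\ge0\text{ on }\mathcal C,\qquad \varphi_\pm(\mu)=L_\pm .
\end{equation}

\begin{remark}[Relation to the Safe-Action Set]
The normalized safe-action set of \citet{hsieh2026} is $\Gamma=\{\gamma:1+\gamma^\top x\ge0\text{ on }\mathcal X\}$. Every $\gamma\in\Gamma$ satisfies $-1/b\le\gamma^\top\mu\le1/a$, and $\gamma_\pm$ attain these bounds. Hence $\rho$ is the ratio of the largest to the smallest value of $1+\gamma^\top\mu$ on $\Gamma$. For a finite support, it is obtained from two linear programs.
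\end{remark}

\section{A Performance Limit for Linear Feedback}

We move from the zero return path to the mean return path one phase at a time. Each move multiplies an effective drawdown level by at most $\rho$.

\subsection{Discounted Account Values}

Fix a policy in $\mathcal L_T(d)$ and a discount factor $s\in(0,1)$. We use only returns of the form $\theta\mu$ with $\theta\in I$. A \emph{history} is a finite sequence $\omega=(\theta_0,\dots,\theta_{k-1})$ in $I$, possibly empty, and its phase is $t(k)$. Let $V(\omega)$ and $y(\omega)$ be the values of $V(k)$ and $\mu^\top u(k)$ after $\omega$. Writing $\omega\theta$ for $\omega$ followed by $\theta$, we have
\[
V(\omega\theta)=V(\omega)+\theta y(\omega).
\]
By Lemma~\ref{lem:affine}, every extension $\omega'$ of $\omega$ satisfies $V(\omega')\ge(1-d)V(\omega)>0$. The choices $\theta=-a$ and $\theta=b$ give
\begin{equation}\label{eq:stake}
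|y(\omega)|\le c_0V(\omega),\qquad c_0:=d/\min\{a,b\}.
\end{equation}

A \emph{pattern} is a vector $p=(p_1,\dots,p_T)\in I^T$. Let $\omega^p_n$ be the extension of $\omega$ by $n$ stages in which each new stage of phase $t$ has return $p_t\mu$. Define the \emph{discounted account value}
\[
W_p(\omega):=(1-s)\sum_{n\ge0}s^nV(\omega_n^p)\ \in\ [(1-d)V(\omega),\infty].
\]
For $D\in(0,1)$, we say that $p$ \emph{has level $D$} if
\begin{equation}\label{eq:level}
(1-D)W_p(\omega)\le(1-d)V(\omega)\qquad\text{for every history }\omega .
\end{equation}
The zero pattern has $W_p=V$, so it has level $d$.

\begin{proposition}[Cost of One Phase]\label{prop:phase}
Suppose that $p$ has level $D$ and that $p_t=0$. Let $q$ be obtained from $p$ by setting this entry to $1$. If $D\rho\le1$, then $W_q$ is finite at every history. If $D\rho<1$, then $q$ has level $D\rho$.
\end{proposition}

\begin{proof}
If $y$ vanishes at all histories of phase $t$, then $W_q=W_p$ and both claims hold. Otherwise, fix a history $\omega^*$ of phase $t$ with $y(\omega^*)\ne0$. For $\theta\in I$, let $p(\theta)$ be the pattern $p$ with its $t$th entry replaced by $\theta$. Abbreviate $\omega_n^\theta:=\omega_n^{p(\theta)}$ and $W_\theta:=W_{p(\theta)}$. Thus $W_0=W_p$ and $W_1=W_q$.

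\emph{Step 1: Superposition.} Run the closed loop under the pattern $p$, with $u_0\equiv\mathbf0$ and zero account value up to a stage $j$ of phase $t$, and add $1$ to $V(j+1)$. For $n\ge1$, let $\alpha_n$ and $g_n$ be the resulting values of $V(j+n)$ and $\mu^\top u(j+n)$. By periodicity, they do not depend on $j$.

A return $\theta\mu$ at a stage of phase $t$ acts as such an impulse, of size $\theta y$. By linearity, for $\omega$ of phase $t$ and $n\ge1$,
\begin{equation}\label{eq:impulse}
V\bigl((\omega\theta)^0_{n-1}\bigr)=V(\omega_n^0)+\theta y(\omega)\alpha_n,\qquad
y\bigl((\omega\theta)^0_{n-1}\bigr)=y(\omega_n^0)+\theta y(\omega)g_n .
\end{equation}
Likewise, for every $\omega$,
\begin{equation}\label{eq:conv}
V(\omega_n^\theta)=V(\omega_n^0)+\theta\sum_{j}\alpha_{n-j}\,y(\omega_j^\theta),\qquad
y(\omega_n^\theta)=y(\omega_n^0)+\theta\sum_{j}g_{n-j}\,y(\omega_j^\theta),
\end{equation}
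where the sums run over those $0\le j<n$ for which $\omega_j^\theta$ has phase $t$.

The function $W_0$ is finite by \eqref{eq:level}. Hence \eqref{eq:stake} and \eqref{eq:impulse}, with $\omega=\omega^*$ and $\theta=1$, show that $\sum_n(|\alpha_n|+|g_n|)s^n<\infty$. For $\sigma\in[0,s]$, define
\[
\beta:=(1-s)\sum_{n\ge1}\alpha_ns^n,\qquad
g(\sigma):=\sum_{n\ge1}g_{nT}\,\sigma^{nT},\qquad
Y_\theta(\omega,\sigma):=\sum_{n:\ \omega_n^\theta\text{ has phase }t}\sigma^n y(\omega_n^\theta).
\]
If $W_\theta(\omega)<\infty$, the last series converges absolutely by \eqref{eq:stake}. Summing \eqref{eq:conv} then yields
\begin{equation}\label{eq:transform}
\bigl(1-\theta g(\sigma)\bigr)Y_\theta(\omega,\sigma)=Y_0(\omega,\sigma),\qquad
W_\theta(\omega)=W_0(\omega)+\theta\beta\,Y_\theta(\omega,s).
\end{equation}
Put $G:=g(s)$ and $H(\omega):=\beta Y_0(\omega,s)$. By \eqref{eq:stake} and \eqref{eq:level}, the ratio $H/V$ is bounded uniformly over all histories. For $\theta G\ne1$, define
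\[
\widehat W_\theta(\omega):=W_0(\omega)+\frac{\theta H(\omega)}{1-\theta G}.
\]
By \eqref{eq:transform}, $\widehat W_\theta(\omega)=W_\theta(\omega)$ whenever $W_\theta(\omega)$ is finite.

\emph{Step 2: Positivity implies convergence.} We claim that, for $\theta G\ne1$,
\begin{equation}\label{eq:recursion}
\widehat W_\theta(\omega)=(1-s)V(\omega)+s\widehat W_\theta(\omega_1^\theta).
\end{equation}
If $\omega$ does not have phase $t$, this follows from $\omega_1^\theta=\omega_1^0$ and $H(\omega)=sH(\omega_1^0)$. If $\omega$ has phase $t$, then $\omega_1^\theta=\omega\theta$, and summing \eqref{eq:impulse} gives
\begin{align*}
sW_0(\omega\theta)&=W_0(\omega)-(1-s)V(\omega)+\theta\beta y(\omega),\\
sH(\omega\theta)&=H(\omega)-(1-\theta G)\beta y(\omega).
\end{align*}
Adding $\theta/(1-\theta G)$ times the second identity to the first proves \eqref{eq:recursion}.

Suppose that $\widehat W_\theta\ge0$ at every history. Iterating \eqref{eq:recursion} bounds each partial sum of $W_\theta(\omega)$ by $\widehat W_\theta(\omega)$. Consequently,
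\begin{equation}\label{eq:gap}
\widehat W_\theta\ge0\text{ everywhere}\quad\Longrightarrow\quad
(1-d)V\le W_\theta=\widehat W_\theta<\infty\text{ everywhere}.
\end{equation}

\emph{Step 3: A bound on $H$.} The set $J:=\{\theta\in I:\theta G<1\}$ is an interval containing $0$. On $J$, let
\[
\psi(\theta):=\inf_\omega\frac{\widehat W_\theta(\omega)}{V(\omega)} .
\]
Since $H/V$ is bounded, $\psi$ is a Lipschitz function of $\theta/(1-\theta G)$, and so it is continuous. We have $\psi(0)\ge1-d$. By \eqref{eq:gap}, $\psi$ takes no value in $[0,1-d)$. Therefore $\psi\ge1-d$ throughout $J$, and the conclusion of \eqref{eq:gap} holds for all $\theta\in J$.

For negative $\theta\in J$, this and \eqref{eq:level} give
\[
\frac{H}{G-1/\theta}=W_0-\widehat W_\theta\le W_0-(1-d)V\le DW_0 .
\]
As $\theta$ ranges over the negative part of $J$, the denominator $G-1/\theta$ ranges over $[G+1/a,\infty)\cap(0,\infty)$. Hence
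\begin{equation}\label{eq:H}
H(\omega)\le D\,(G+1/a)^+\,W_0(\omega)\qquad\text{for every }\omega .
\end{equation}

\emph{Step 4: A bound on $G$.} We show that
\begin{equation}\label{eq:G}
G<G^*:=\frac{1/b+D/a}{1-D}.
\end{equation}
Suppose that $G\ge G^*$. Then $G-1/b\ge D(G+1/a)>0$, and \eqref{eq:H} gives
\[
\widehat W_b=W_0-\frac{H}{G-1/b}\ge0 .
\]
By \eqref{eq:gap}, $W_b$ is finite at every history, so \eqref{eq:transform} applies with $\theta=b$.

The function $g$ is continuous, with $g(0)=0$ and $g(s)>1/b$. Thus $bg(\sigma)=1$ for some $\sigma\in(0,s)$. For this $\sigma$, the first identity in \eqref{eq:transform} forces $Y_0(\omega,\sigma)=0$ for every $\omega$. This contradicts
\[
Y_0(\omega^*,\sigma)-\sigma Y_0(\omega^*0,\sigma)=y(\omega^*)\ne0 ,
\]
and \eqref{eq:G} follows.

\emph{Step 5: Conclusion.} From \eqref{eq:rho},
\[
1-G^*=\frac{L_-(1-D\rho)}{1-D},\qquad G^*+\frac1a=\frac{L_-(\rho-1)}{1-D}.
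\]
If $D\rho\le1$, then $G<G^*\le1$. Hence $1\in J$, and $W_1=\widehat W_1$ is finite by Step~3. If $D\rho<1$, then \eqref{eq:H}, \eqref{eq:G} and \eqref{eq:level} give
\[
W_1=W_0+\frac{H}{1-G}\le W_0\left(1+D\,\frac{G^*+1/a}{1-G^*}\right)
=\frac{1-D}{1-D\rho}\,W_0\le\frac{1-d}{1-D\rho}\,V .
\]
Thus $q$ has level $D\rho$.
\end{proof}

\subsection{The Wealth Ceiling}

\begin{theorem}[Ceiling for Periodic Linear Feedback]\label{thm:ceiling}
Consider any policy in $\mathcal L_T(d)$ and any returns satisfying \eqref{eq:model}.
\begin{enumerate}
\item[(i)] If $d\rho^T<1$, then for every $s\in(0,1)$,
\begin{equation}\label{eq:ceiling}
(1-s)\sum_{k\ge0}s^k\,\E[V(k)]\le\frac{1-d}{1-d\rho^T}\,V_0 .
\end{equation}
The same bound holds for $\liminf_k\E[V(k)]$, and
\[
\E\Bigl[\sup_{k\ge0}V(k)\Bigr]\le\frac{V_0}{1-d\rho^T}.
\]
\item[(ii)] If $d\rho^T\le1$, then $k^{-1}\log\E[V(k)]\to0$, and $k^{-1}\log V(k)\to0$ almost surely.
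\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $d\rho^T\le1$ and fix $s$. Start from the zero pattern and change its entries to $1$ one at a time. By Proposition~\ref{prop:phase}, the pattern with $i<T$ ones has level $d\rho^i$. One more application shows that the all-ones pattern has finite discounted value, and that it has level $d\rho^T$ if $d\rho^T<1$. By Lemma~\ref{lem:affine}, its discounted value at the empty history is the left side of \eqref{eq:ceiling}. This proves \eqref{eq:ceiling}.

Letting $s\uparrow1$ gives the bound on the limit inferior. For $k\ge N$, safety gives $V(k)\ge(1-d)V_{\max}(N)$. Hence $(1-d)\E[V_{\max}(N)]\le\liminf_k\E[V(k)]$, and monotone convergence completes (i).

For (ii), we have shown that $\sum_ks^k\E[V(k)]<\infty$ for every $s<1$. In particular, $\sum_ks^kV(k)<\infty$ almost surely. Taking a sequence $s\uparrow1$ shows that both upper growth rates are at most zero. The lower rates are at least zero because $V(k)\ge(1-d)V_0$.
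\end{proof}

\section{A Periodic Controller That Meets the Limit}

The controller keeps its capital as divisible \emph{units} in a chain of compartments $0,\dots,T$. In phase $t$, the return moves units between compartments $t-1$ and $t$. Units multiply slowly at the top of the chain and are slowly retired to cash at the bottom. Under zero returns, the two ends tend to hold equal numbers of units. Under mean returns, the top tends to hold $\rho^T$ times as many as the bottom.

\subsection{Construction and Safety}

For $\eta\in(0,1)$, put
\[
\delta:=d-\eta^2-T\eta(1-\eta).
\]
Take $\eta$ small enough that $\delta\ge2\eta^2$ and $\eta\varphi_\pm\le1/2$ on $\mathcal C$. Let $\xi(k)\in\mathbb R^{T+1}$ count the units in the compartments, and let $Q(k)$ count the retired units. Start from $\xi(0)=V_0e_T$ and $Q(0)=0$. With $t=t(k)$, define
\begin{align}
u(k)&:=\eta^2\bigl[\gamma_+\xi_{t-1}(k)-\gamma_-\xi_t(k)\bigr],\label{eq:u}\\
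f(k)&:=\eta\bigl[\varphi_+(X(k))\,\xi_{t-1}(k)-\varphi_-(X(k))\,\xi_t(k)\bigr],\label{eq:f}\\
\xi(k+1)&:=\xi(k)+f(k)(e_t-e_{t-1})-\mathbf1_{\{t=1\}}\frac{\eta^2}{\delta}\xi_0(k)e_0+\mathbf1_{\{t=T\}}\eta^2\xi_T(k)e_T,\label{eq:xi}\\
Q(k+1)&:=Q(k)+\mathbf1_{\{t=1\}}\frac{\eta^2}{\delta}\xi_0(k).\label{eq:Q}
\end{align}
We call this policy $\pi^\eta$. The total number of units is
\[
\Phi(k):=Q(k)+\sum_{i=0}^T\xi_i(k).
\]

\begin{lemma}[Linearity and Safety]\label{lem:safe}
The policy $\pi^\eta$ belongs to $\mathcal L_T(d)$ and has a realization \eqref{eq:ss} with $T+1$ states. Along every supported path, $\xi(k)\ge\mathbf0$, the sequence $\Phi$ is nondecreasing, and
\begin{equation}\label{eq:sandwich}
(1-d)\Phi(k)\le V(k)\le\Phi(k).
\end{equation}
\end{lemma}

\begin{proof}
Although \eqref{eq:f} involves the return vector, the flow is determined by the observed gain. Indeed, \eqref{eq:phi} and \eqref{eq:u} give
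\begin{equation}\label{eq:observe}
V(k+1)-V(k)=u(k)^\top X(k)=\eta f(k)+\eta^2\bigl[\xi_t(k)-\xi_{t-1}(k)\bigr].
\end{equation}
Solving for $f(k)$ and substituting in \eqref{eq:xi} expresses $\xi(k+1)$ linearly in $\xi(k)$ and $V(k+1)-V(k)$, with periodic coefficients. The state
\[
\zeta(k):=\xi(k)-\eta^{-1}\bigl(e_{t(k-1)}-e_{t(k-1)-1}\bigr)V(k),\qquad t(-1):=T,
\]
then gives a realization \eqref{eq:ss}.

In one stage, a compartment loses at most half of its units through the flow and at most half through retirement. Since $\varphi_\pm\ge0$, it follows that $\xi(k)\ge\mathbf0$. Also, $\Phi(k+1)-\Phi(k)=\mathbf1_{\{t=T\}}\eta^2\xi_T(k)\ge0$.

Assign to a unit in compartment $i$ the price
\[
v_i(k):=1-d+\delta+i\eta(1-\eta)+\eta^2\,\mathbf1_{\{i=T\ \text{or}\ i=t(k)-1\ge1\}} .
\]
Then $1-d\le v_i(k)\le v_T(k)=1$. We claim that
\begin{equation}\label{eq:books}
V(k)=(1-d)Q(k)+v(k)^\top\xi(k).
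\end{equation}
This holds at $k=0$. The increment of the right side at stage $k$ has four parts:
\begin{itemize}
\item The price change $(v(k+1)-v(k))^\top\xi(k)$ equals $\eta^2[\mathbf1_{\{t<T\}}\xi_t(k)-\mathbf1_{\{t>1\}}\xi_{t-1}(k)]$.
\item The flow contributes $\eta f(k)$, because $v_t(k+1)-v_{t-1}(k+1)=\eta$.
\item Retirement contributes $-\mathbf1_{\{t=1\}}\eta^2\xi_0(k)$, because $v_0(k+1)-(1-d)=\delta$.
\item The new units contribute $\mathbf1_{\{t=T\}}\eta^2\xi_T(k)$, because $v_T(k+1)=1$.
\end{itemize}
Their sum is the right side of \eqref{eq:observe}. This proves \eqref{eq:books}, which implies \eqref{eq:sandwich}. Finally, for $j\le k$,
\[
V(k)\ge(1-d)\Phi(k)\ge(1-d)\Phi(j)\ge(1-d)V(j).\qedhere
\]
\end{proof}

\subsection{Growth}

\begin{lemma}[Drift over One Period]\label{lem:drift}
Let $\kappa\ge0$ satisfy $\kappa>1-d\rho^T$. There are constants $c_1,c_2>0$ such that the following holds for all sufficiently small $\eta$ and all returns satisfying \eqref{eq:model}. For some deterministic $w\in[1/2,1]^{T+1}$ with $w_T=1$, the sequences
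\[
S_n:=w^\top\xi(nT),\qquad Z_n:=S_n+\kappa Q(nT)
\]
satisfy
\begin{equation}\label{eq:drift}
\E[Z_{n+1}-Z_n\mid\mathcal F_{nT}]\ge c_1\eta^2S_n,\qquad |Z_{n+1}-Z_n|\le c_2\eta^2S_n .
\end{equation}
\end{lemma}

\begin{proof}
Choose $r\in(0,\rho)$ with $dr^T>1-\kappa$, and put
\[
\lambda_t:=\frac{r^{T-t+1}}{L_+}\quad(1\le t\le T),\qquad w_i:=1-\eta\sum_{t=i+1}^T\lambda_t .
\]
For small $\eta$, we have $w\in[1/2,1]^{T+1}$. By \eqref{eq:xi} and \eqref{eq:Q}, the increment of $w^\top\xi+\kappa Q$ at a stage $k$ of phase $t$ is
\begin{equation}\label{eq:increment}
\eta\lambda_tf(k)-\mathbf1_{\{t=1\}}\eta^2\,\frac{w_0-\kappa}{\delta}\,\xi_0(k)+\mathbf1_{\{t=T\}}\eta^2\xi_T(k).
\end{equation}
Its conditional mean given $\mathcal F_k$ is $\eta^2\ell_t^\top\xi(k)$, where
\[
\ell_t:=\lambda_t(L_+e_{t-1}-L_-e_t)-\mathbf1_{\{t=1\}}\frac{w_0-\kappa}{\delta}\,e_0+\mathbf1_{\{t=T\}}e_T .
\]
The coordinates of $\ell:=\ell_1+\dots+\ell_T$ are
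\[
e_0^\top\ell=r^T-\frac{w_0-\kappa}{\delta},\qquad e_i^\top\ell=r^{T-i}\Bigl(1-\frac r\rho\Bigr)\quad(1\le i\le T).
\]
As $\eta\to0$, the first tends to $r^T-(1-\kappa)/d>0$. Thus, for small $\eta$, all coordinates are at least some constant $2c_1>0$ that does not depend on $\eta$.

By \eqref{eq:xi}, for $0\le j\le T$ we have $\|\xi(nT+j)-\xi(nT)\|_1=O(\eta)\|\xi(nT)\|_1$, uniformly over $n$ and supported paths. The vectors $\ell_t$ stay bounded as $\eta\to0$. Therefore
\[
\E[Z_{n+1}-Z_n\mid\mathcal F_{nT}]\ge\eta^2\bigl(2c_1-O(\eta)\bigr)\|\xi(nT)\|_1 .
\]
Each increment \eqref{eq:increment} in the period is $O(\eta^2)\|\xi(nT)\|_1$. Since $S_n\le\|\xi(nT)\|_1\le2S_n$, both bounds in \eqref{eq:drift} follow.
\end{proof}

\begin{theorem}[Attainability]\label{thm:achieve}
The following statements hold for all returns satisfying \eqref{eq:model}, with $\eta$ chosen independently of their law.
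\begin{enumerate}
\item[(i)] If $d\rho^T>1$, then for every sufficiently small $\eta$ there is $\nu>0$ such that, under $\pi^\eta$,
\[
\liminf_{k\to\infty}\frac1k\log\E[V(k)]\ge\nu,\qquad
\liminf_{k\to\infty}\frac1k\log V(k)\ge\nu\quad\text{almost surely}.
\]
\item[(ii)] If $d\rho^T\le1$ and $\kappa>1-d\rho^T$, then for every sufficiently small $\eta$, under $\pi^\eta$,
\[
\liminf_{k\to\infty}\E[V(k)]\ge\frac{1-d}{\kappa}\,V_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma~\ref{lem:drift} with $\kappa=0$, so that $Z_n=S_n$ and $S_0=V_0$. Take $\eta$ so small that $c_2\eta^2\le1/2$ and $c_2^2\eta^2\le c_1/2$. Then $S_n>0$ for all $n$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the bounds \eqref{eq:drift} give
\[
\E\bigl[\log(S_{n+1}/S_n)\mid\mathcal F_{nT}\bigr]\ge c_1\eta^2-c_2^2\eta^4\ge c_1\eta^2/2 .
\]
These logarithms are uniformly bounded. The strong law for martingale differences yields $\liminf_n n^{-1}\log S_n\ge c_1\eta^2/2$ almost surely. Jensen's inequality gives the same bound for $\E[S_n]$. By Lemma~\ref{lem:safe},
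\[
V(k)\ge(1-d)\Phi(nT)\ge(1-d)S_n\qquad\text{for }k\ge nT .
\]
Hence (i) holds with $\nu=c_1\eta^2/(2T)$.

For (ii), note that $\kappa>0$. Let $\Lambda:=\lim_k\E[\Phi(k)]$, which exists by monotonicity. In view of \eqref{eq:sandwich}, it suffices to prove $\kappa\Lambda\ge V_0$, and we may assume $\Lambda<\infty$. Summing \eqref{eq:drift} gives
\[
V_0+c_1\eta^2\sum_{j<n}\E[S_j]\le\E[Z_n]\le\E[S_n]+\kappa\Lambda\le(1+\kappa)\Lambda .
\]
Thus $\sum_j\E[S_j]$ converges, so $\E[S_n]\to0$. Letting $n\to\infty$ in $V_0\le\E[S_n]+\kappa\Lambda$ completes the proof.
\end{proof}

\section{Comparison with Drawdown Modulation}

We say that a policy \emph{compounds} if $\liminf_k k^{-1}\log V(k)>0$ almost surely.

\begin{corollary}[Exact Threshold and Least Period]\label{cor:main}
Under the assumptions of Section~2, the class $\mathcal L_T(d)$ contains a policy that compounds if and only if $d\rho^T>1$. The same condition characterizes exponential growth of $\E[V(k)]$. Hence the least period that permits compounding is
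\[
T^\star=\left\lfloor\frac{\log(1/d)}{\log\rho}\right\rfloor+1 ,
\]
and a safe LTI controller can compound if and only if $d>1/\rho$. Moreover,
\begin{equation}\label{eq:value}
\sup_{\pi\in\mathcal L_T(d)}\ \liminf_{N\to\infty}\E\left[\frac{V(N)-V_0}{V_0}\right]=
\begin{cases}
\dfrac{d(\rho^T-1)}{1-d\rho^T},& d\rho^T<1,\\[2ex]
\infty,& d\rho^T\ge1 .
\end{cases}
\end{equation}
The supremum is unchanged if only controllers with $T+1$ states are allowed.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:ceiling}, Lemma~\ref{lem:safe} and Theorem~\ref{thm:achieve}. When $d\rho^T\le1$, let $\kappa\downarrow1-d\rho^T$.
\end{proof}

\begin{remark}[Modulation Has No Threshold]
Modulation with a constant direction compounds for every $d>0$. This is a discrete form of the transformation used by \citet{cvitanic1995}, and we recall the argument for comparison.

Let $u(k)=C(k)\gamma$, where $C(k)=V(k)-(1-d)V_{\max}(k)$ and $\gamma$ is a small positive multiple of $\mu$. The policy is safe, and $P(k):=\prod_{j<k}(1+\gamma^\top X(j))$ grows exponentially by the strong-law argument above. Let $P^*$ be the running maximum of $P$. Induction gives $C(k)=dV_{\max}(k)P(k)/P^*(k)$ and
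\[
\frac{V_{\max}(k+1)}{V_{\max}(k)}=1-d+d\,\frac{P^*(k+1)}{P^*(k)}\ge\left(\frac{P^*(k+1)}{P^*(k)}\right)^{d}.
\]
Hence $V(k)\ge(1-d)V_0P(k)^d$. When $T<T^\star$, this policy outgrows every member of $\mathcal L_T(d)$ exponentially.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:ceiling} requires safety at all times. It does not cover a controller that is tuned to a horizon $N$ and violates the limit afterwards. The controller $\pi^\eta$ uses a nonzero initial state, and its guaranteed growth rate may be very small.

Costs proportional to $|u(k)|$ make the closed loop nonlinear in general. For one asset and long-only policies, however, a cost rate $\varepsilon$ only shifts $\mathcal X$ and $\mu$ by $-\varepsilon$. The policy $\pi^\eta$ is long-only when the shifted mean is positive. In that case, Corollary~\ref{cor:main} holds within the long-only class, provided that the shifted data satisfy the assumptions of Section~2.
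\end{remark}

\section{Numerical Illustration}

Consider one asset with daily returns in $\mathcal X=[-0.1,0.1]$ and mean $\mu=5\times10^{-4}$. Then $a=b=200$ and $\rho=201/199$. An LTI controller of any order can compound only if the limit permits a drawdown of more than $199/201$, or about $99\%$. Table~\ref{tab:values} evaluates the formulas of Corollary~\ref{cor:main}.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc|c}
$d$ & $T=1$ & $T=21$ & $T=63$ & $T^\star$\\ \hline
$0.05$ & $0.053\%$ & $1.2\%$ & $4.8\%$ & $300$\\
$0.10$ & $0.112\%$ & $2.7\%$ & $10.8\%$ & $231$\\
$0.20$ & $0.252\%$ & $6.2\%$ & $28.1\%$ & $161$\\
$0.50$ & $1.015\%$ & $30.5\%$ & $717\%$ & $70$
\end{tabular}
\caption{The supremum \eqref{eq:value} of the long-run expected cumulative return, and the least period that permits compounding.}
\label{tab:values}
\end{table}

The returns in the table are totals over an unlimited horizon. Under a $20\%$ limit, time-invariant linear feedback earns at most about a quarter of one percent in the long run, and compounding first becomes possible with a period of $161$ days.

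\section{Conclusion}

In a cost-free market with fixed compact support and constant conditional mean, we characterized when linear feedback can combine an all-time drawdown limit with exponential growth. The period multiplied by the Hilbert distance from zero to the mean return must exceed $\log(1/d)$. Below this threshold the best long-run expected return has a closed form, and more than $T+1$ controller states do not improve it. Two questions remain open: the best growth rate above the threshold, and the corresponding ceiling when safety is required only up to a finite horizon.

\end{document}
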